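# A SHORT PROOF OF THE END-TO-END BOUND FOR FLOW MATCHING ON COMPACT MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Riemannian Flow Matching fits a velocity field by least squares and transports a base distribution along its flow. Baheri (2026) states a Wasserstein bound for this procedure with statistical term $n^{-\beta/(2\beta+d)}$, up to logarithms, for hypothesis classes of metric entropy $\epsilon^{-d/\beta}$. We give a short proof. The statistical part is one union bound over Bernstein's inequality, a telescoping sum and a completed square. The geometric part differentiates a triangle inequality at the midpoint of a geodesic. With bounded labels, which the original proof also assumes, we obtain the full statement for $d\le2\beta$, with constants free of curvature, injectivity radius and density bounds. For $d>2\beta$ the statement is false. There the same proof gives $n^{-\beta/(2d)}$, and an example on the flat torus shows that this exponent is optimal.

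## 1 INTRODUCTION

Angles, directions and rotations take values in compact manifolds, and generative models for such data should respect this geometry. Riemannian Flow Matching (RFM; Chen & Lipman, 2024) does so by regressing a tangent vector field on conditional velocities and then solving an ODE. An error analysis must bound the regression error and then follow that error through the flow.

The main result of Baheri (2026), Corollary 1 of that paper, combines a regression rate (Theorem 1 there) with a stability inequality (Theorem 2 there). The first is argued by peeling the class into excess-risk shells, and the second by comparison geometry away from the cut locus. This paper proves both more directly and determines when the stated rate is valid.

**Our contributions.**

- **Regression from one concentration event.** The difference between population and empirical risk is Lipschitz in $L^2$, up to a small additive error. One family of Bernstein inequalities proves this, and completing a square gives the regression bound (Theorem 1).
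- **Stability from one triangle inequality.** A midpoint argument treats all pairs of trajectories alike, including those on each other's cut locus (Theorem 2).
- **The range of validity.** We recover the end-to-end bound for $d\le2\beta$ and bounded labels (Corollary 1). We do not prove the printed statement for $d>2\beta$, or for labels with only a second moment, because it is false in both cases (Proposition 1). For $d>2\beta$ we prove the optimal replacement.

**Organization.** Section 2 compares the argument with earlier ones, Section 3 states the results, and Section 4 gives the counterexamples. Appendices A and B contain the complete proof of the upper bound.

## 2 RELATED WORK

**Flow matching and its error analysis.** Flow matching is due to Lipman et al. (2023), and its manifold version to Chen & Lipman (2024). Benton et al. (2024) convert velocity error into Wasserstein error in Euclidean space. Guan et al. (2026) study total variation error on manifolds. Our setting and error decomposition are those of Baheri (2026).

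**Least squares under entropy conditions.** Both regression exponents in this paper are classical, as is the suboptimality of empirical risk minimization (ERM) on large classes (Birgé & Massart, 1993; see also Kur et al., 2020). Heavy-tailed noise is known to spoil logarithmic dependence on the confidence level (Kuchibhotla & Patra, 2022). Our counterexamples realize these two phenomena within RFM and in Wasserstein distance. The usual upper-bound proofs use peeling or localized Rademacher complexities, followed by a fixed-point argument; see van der Laan (2026). Our Lemma 1 is an elementary bound of the ratio type studied by Giné & Koltchinskii (2006).

**The closest proofs.** Liang et al. (2015) avoid peeling through symmetrization and an offset Rademacher process. The simplest earlier route that we know is that of Balázs et al. (2016), who add an initial step to the chaining of Dudley (1967). We take from these two papers the idea of using a fast-rate bound on a coarse net and chaining only below it.

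Balázs et al. need three kinds of probabilistic control: an exponential-moment condition for an offset loss on the coarse net, Orlicz-norm bounds for the finer increments, and a separate bound for the comparator. Their result contains an entropy integral and an offset-dependent leading factor, which must then be tuned. Our simplification is to drop the offset and compare *pairs* of hypotheses. A single inequality, (6) below, then does all three jobs. The approximation error comes out with coefficient one, and $d<2\beta$, $d=2\beta$ and $d>2\beta$ are handled together.

**Stability of flows.** Curvature-free Grönwall estimates for smooth fields appear in Kunzinger et al. (2006) and Driver (2018, Theorem 1.7). Driver's proof estimates the Jacobian of the flow. We use the device of Calabi (1958) of moving the base point of the distance function along a minimizing geodesic. It applies directly to fields that are only Lipschitz in space and measurable in time.

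## 3 MAIN RESULTS

### 3.1 SETTING AND REGRESSION DATA

Let $\mathcal M$ be a connected compact $d$-dimensional Riemannian manifold without boundary. Write $d_{\mathcal M}$ for its distance and $|\cdot|$ for the norm on tangent spaces. All vector fields $v(t,x)$, $t\in[0,1]$, are jointly measurable.

**Data and target.** Draw $T\sim\mathrm{Unif}[0,1]$, $Z\sim\mu_0$ and $X\sim\mu^*$ independently. Conditional flow matching forms a state $X_T=\mathrm{Interp}(T;Z,X)$ and a label $Y=U(T,X_T\mid X)$ tangent at $X_T$. We observe $n\ge2$ independent copies $(T_i,X^{(i)}_{T_i},Y_i)$. Put
$$v^\dagger(t,x)=\mathbb E[Y\mid T=t,X_T=x],\qquad \|v\|_P^2=\mathbb E|v(T,X_T)|^2 .$$

**Learning rule.** Let $\mathcal R(v)=\mathbb E|v(T,X_T)-Y|^2$, and let $\hat{\mathcal R}_n(v)$ be the corresponding sample average. Given a deterministic class $\mathcal F_n$, the estimator is any $\hat v\in\mathcal F_n$ with
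$$\hat{\mathcal R}_n(\hat v)\le\inf_{v\in\mathcal F_n}\hat{\mathcal R}_n(v)+\eta .$$
The approximation error is $\mathcal E_{\rm approx}(\mathcal F_n)=\inf_{v\in\mathcal F_n}\|v-v^\dagger\|_P$.

**Flow and solver.** Let $\Phi^v_t$ be the flow of $v$, and $\Phi^v_{1,K}$ a $K$-step numerical approximation of $\Phi_1^v$. Set
$$\mu^v_t=(\Phi^v_t)_\#\mu_0,\qquad \mu_t^\dagger=\mu_t^{v^\dagger},\qquad \hat\mu_n=(\Phi^{\hat v}_{1,K})_\#\mu_0 .$$

### 3.2 ASSUMPTIONS

**Assumption 1** (Envelope). *$|Y|\le B$ almost surely, and $\|v\|_\infty:=\sup_{t,x}|v(t,x)|\le B$ for all $v\in\mathcal F_n\cup\{v^\dagger\}$.*

**Assumption 2** (Entropy). *For some $\beta>0$ and $q\ge1$, with $p=d/\beta$,*
$$\log\mathcal N(\mathcal F_n,\epsilon,\|\cdot\|_\infty)\le C_{\rm ent}\,\epsilon^{-p}\log^q(e/\epsilon),\qquad 0<\epsilon<1 .$$

We take nets inside $\mathcal F_n$. Allowing outside centers changes only $C_{\rm ent}$.

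**Assumption 3** (Spatial regularity). *For every $t$ and every $v\in\mathcal F_n\cup\{v^\dagger\}$, the field $v(t,\cdot)$ is $L$-Lipschitz, with tangent vectors compared by parallel transport along minimizing geodesics.*

**Assumption 4** (Solver). *$\mathbb E\,d_{\mathcal M}(\Phi_1^v(Z),\Phi^v_{1,K}(Z))^2\le\mathcal E_{\rm disc}(K)^2$ for all $v\in\mathcal F_n$.*

**Assumption 5** (Path consistency). *The law of $X_T$ given $T=t$ is $\mu_t^\dagger$.*

**Remark 1** (Relation to the original hypotheses). Assumptions 2–5 correspond to Assumptions 5, 4, 6 and 7 of Baheri (2026). Assumption 1 is equation (4) in that paper's appendix, on which its constants are allowed to depend. The labels are bounded for its geodesic rule
$$U_\sigma(t,x\mid x_1)=\frac{\log_x(x_1)}{1-t+\sigma},\qquad\sigma>0. \tag{1}$$
We do not need its curvature, injectivity-radius or density bounds.

### 3.3 GUARANTEES FOR REGRESSION AND TRANSPORT

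Define
$$s_n=n^{-\frac1{2+p}},\qquad r_n=\max\{s_n,\;n^{-\frac1{2p}}\}=\begin{cases}n^{-\beta/(2\beta+d)},&d\le2\beta,\\ n^{-\beta/(2d)},&d>2\beta.\end{cases}$$
Below, $C$ denotes a constant depending only on $(B,C_{\rm ent},q)$.

**Theorem 1** (Velocity regression). *Under Assumptions 1 and 2, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat v-v^\dagger\|_P\le C\,r_n\log^q(n/\delta)+\mathcal E_{\rm approx}(\mathcal F_n)+\eta^{1/2}.$$

**Theorem 2** (Stability). *If $v$ and $w$ are bounded and spatially $L$-Lipschitz, then*
$$W_2(\mu_1^v,\mu_1^w)\le e^{L}\left(\int_0^1\!\!\int_{\mathcal M}|v(t,x)-w(t,x)|^2\,\mu_t^v(dx)\,dt\right)^{1/2}.$$

**Remark 2** (Lipschitz conventions). The value of $L$ enters the proof only through the following property. For each $t$ and each unit-speed geodesic $\gamma$,
$$\tau\mapsto\langle w(t,\gamma(\tau)),\gamma'(\tau)\rangle\quad\text{is $L$-Lipschitz.} \tag{2}$$
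This follows from Assumption 3 because $\gamma'$ is parallel. It also holds if $L$ is measured in normal coordinates about each point: by Gauss's lemma, the function in (2) is a fixed component of $w$ in a normal chart centered on $\gamma$. Any other convention that bounds the parallel-transport constant by $C_{\rm geo}L$, as in the original paper, gives its factor $\exp(C_{\rm geo}L)$.

**Corollary 1** (End-to-end bound). *Under Assumptions 1–5,*
$$W_2(\hat\mu_n,\mu^*)\le W_2(\mu_1^\dagger,\mu^*)+e^L\|\hat v-v^\dagger\|_P+\mathcal E_{\rm disc}(K).$$
*Hence, with probability at least $1-\delta$,*
$$W_2(\hat\mu_n,\mu^*)\le W_2(\mu_1^\dagger,\mu^*)+e^L\Big(C\,r_n\log^q(n/\delta)+\mathcal E_{\rm approx}(\mathcal F_n)+\eta^{1/2}\Big)+\mathcal E_{\rm disc}(K).$$
*If $\hat v$ is instead an $\eta$-approximate ERM over a fixed minimal $s_n$-net of $\mathcal F_n$, this holds with $n^{-\beta/(2\beta+d)}$ in place of $r_n$, for all $d$ and $\beta$.*

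**Summary.** For $d\le2\beta$ these results contain the three statements of Baheri (2026) under its envelope condition. This range includes all of that paper's experiments. For $d>2\beta$, the stated exponent is recovered by first thinning the class to a net.

## 4 COUNTEREXAMPLES

We now show that neither the change of exponent nor a tail condition on the labels can be avoided.

**Proposition 1.** *There are instances satisfying all seven assumptions of Baheri (2026), with constants independent of $n$, for which*
$$W_2(\mu^\dagger_1,\mu^*)=\mathcal E_{\rm approx}(\mathcal F_n)=\eta=0,\qquad \mathcal E_{\rm disc}(K)=O(1/n),$$
*and which behave as follows for some $c>0$.*

*(a) For any $d>2\beta$, with the bounded labels (1), $W_2(\hat\mu_n,\mu^*)\ge c\,n^{-\beta/(2d)}$ with probability tending to one.*

*(b) For any $d$ and $\beta$, with suitable labels satisfying $\mathbb E|Y|^2=3$, $W_2(\hat\mu_n,\mu^*)\ge c$ with probability at least $n^{-3}/3$ for all large $n$.*

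Part (a) contradicts the printed bound at $\delta=1/2$, and part (b) contradicts it at $\delta=n^{-4}$.

### 4.1 SETUP

Let $\mathcal M=(\mathbb R/2\pi\mathbb Z)^d$, let $\mu_0=\mu^*$ be uniform, and interpolate along geodesics. The vector $V=\log_ZX$ is uniform on $(-\pi,\pi)^d$ and independent of $(T,Z)$. Thus $X_T=Z+TV$ is uniform and independent of $(T,V)$.

In both examples $Y$ is a function of $(T,V)$ that is odd in $V$. Therefore $v^\dagger=0$, the training densities are constant, path consistency holds, and $\mu_1^\dagger=\mu^*$. Both classes contain $0$. Their fields are uniformly bounded, uniformly Lipschitz in space, and constant in time on each $I_j=[(j-1)/n,j/n)$. Euler's method with $K=n$ therefore has error $O(1/n)$.

Let $\theta$ be the first angular coordinate and put $\xi=\langle Y,\partial_\theta\rangle$. Write $\theta^{(i)}$ and $\xi_i$ for their values at the $i$th observation. Since $\cos\theta$ is 1-Lipschitz and has mean zero under $\mu^*$,
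$$W_2(\hat\mu_n,\mu^*)\ge\Big|\int\cos\theta\,d\mu_1^{\hat v}\Big|-O(1/n). \tag{3}$$

### 4.2 PROOF OF PROPOSITION 1

**Large classes.** Rule (1) gives $Y=(1-T)V/(1-T+\sigma)$, so $|\xi|\le\pi$. Put $c_0=\mathbb E|\xi|/(2e)$, $\epsilon=n^{-1/p}$ and $a=\sqrt{c_0\epsilon}$. Let $\mathcal F_n$ consist of $0$ and the fields
$$\big(\pm a\sin\theta+\epsilon\,\omega(t)\big)\,\partial_\theta,$$
where $\omega$ takes a constant value $\pm1$ on each $I_j$, and $\omega(1)=1$.

Three balls cover this class at any radius $z\ge2\epsilon$. For $z<2\epsilon$ we have $\log|\mathcal F_n|\le2n\le2^{p+1}z^{-p}$. So the entropy assumption holds.

Consider
$$S=\frac1n\sum_{j=1}^n\Big|\sum_{i:\,T_i\in I_j}\xi_i\Big|.$$
Counting only intervals that contain exactly one observation gives $\mathbb ES\ge(1-1/n)^{n-1}\mathbb E|\xi|\ge2c_0$. Changing one observation changes $S$ by at most $b=2\pi/n$. The bounded-differences inequality (Boucheron et al., 2013, Theorem 6.2) gives $\mathbb P(S<\mathbb ES-c_0)\le e^{-2c_0^2/(nb^2)}\to0$.

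Suppose $S\ge c_0$. Choose $\omega$ to match the signs of the inner sums, and choose the sign of $\pm a$ so that $\pm\sum_i\xi_i\sin\theta^{(i)}\ge0$. For large $n$, the resulting field satisfies
$$\hat{\mathcal R}_n(v)-\hat{\mathcal R}_n(0)\le(a+\epsilon)^2-2\epsilon S\le-c_0\epsilon+o(\epsilon)<0 .$$
Hence every ERM is nonzero.

Along the flow of any nonzero member of $\mathcal F_n$, we have $\theta_t=\theta_0+O(a)$ and $\epsilon=O(a^2)$. Thus
$$\tfrac{d}{dt}\cos\theta_t=\mp a\sin^2\theta_0+O(a^2).$$
Integrating over $t$ and the uniform $\theta_0$ shows that the right side of (3) is $a/2-o(a)$. This proves (a).

**Heavy-tailed labels.** Let $V^1$ be the first coordinate of $V$, and take
$$Y=\operatorname{sgn}(V^1)\,|V^1/\pi|^{-1/3}\,\partial_\theta .$$
This is a measurable label rule, since $V=\log_{X_T}(X)/(1-T)$ almost surely. It has $\mathbb E|Y|^2=3$ and $\mathbb P(|\xi|>n)=n^{-3}$.

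Let $\mathcal F_n=\{0,\pm\sin\theta\,\partial_\theta\}$ and $\zeta_i=\xi_i\sin\theta^{(i)}$. Every ERM is nonzero when $|\sum_i\zeta_i|>n/2$. The $\zeta_i$ are independent and symmetric, so this event has probability at least
$$\tfrac12\,\mathbb P(|\zeta_1|>n/2)\ge\tfrac12\,\mathbb P(|\xi|>n)\,\mathbb P\big(|\sin\theta^{(1)}|>\tfrac12\big)=\tfrac13n^{-3}.$$
Along either nonzero field, $\frac d{dt}\cos\theta_t=\mp\sin^2\theta_t$. The integral in (3) is therefore a nonzero number independent of $n$. This proves (b). $\square$

### 4.3 DISCUSSION

Example (a) locates a gap in the original argument. Step 4 in the proof of its Lemma 2 bounds an empirical increment deterministically by population norms. As a result, that proof uses entropy only at radii of order $s_n$ and above.

This information is insufficient for every $p$. Taking $\epsilon=s_n/2$ in our construction gives three-point nets at all radii at least $s_n$, yet an error of order $\sqrt{s_n}$. Thus finer nets, such as those in Appendix A, are needed even when $d\le2\beta$.

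## 5 CONCLUSION

The end-to-end bound for RFM follows from Bernstein's inequality on a sequence of nets and Grönwall's inequality along pairs of trajectories. With bounded labels, the exponent $\beta/(2\beta+d)$ is guaranteed for ERM over every admissible class exactly when $d\le2\beta$. Beyond that threshold the optimal guarantee has exponent $\beta/(2d)$, and minimizing over a net restores the faster rate.

## A PROOF OF THEOREM 1

The only probabilistic result we use is Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $\zeta_1,\dots,\zeta_n$ are i.i.d. with $|\zeta_1|\le b$ and $\mathbb E\zeta_1^2\le\nu^2$, then for every $x>0$,
$$\mathbb P\Big(\Big|\frac1n\sum_i\zeta_i-\mathbb E\zeta_1\Big|>\nu\sqrt{2x/n}+bx/n\Big)\le2e^{-x}.$$
We apply it to differences of losses. For $u,w\in\mathcal F_n$, these satisfy
$$\big||u-Y|^2-|w-Y|^2\big|=|\langle u-w,\,u+w-2Y\rangle|\le4B|u-w|. \tag{4}$$

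### A.1 STEP 1: THE CENTERED RISK IS ALMOST LIPSCHITZ

**Lemma 1.** *Let $G=\mathcal R-\hat{\mathcal R}_n$ and $\rho=C\,r_n\log^q(n/\delta)$, with $C$ large enough. With probability at least $1-\delta$,*
$$|G(u)-G(w)|\le\rho\,\|u-w\|_P+\rho^2\qquad\text{for all }u,w\in\mathcal F_n .$$

*Proof.* **Scales.** Put $\epsilon_k=2^{-k}s_n$ and $h_k=(n\epsilon_k^p)^{-1/2}$ for $0\le k\le J$, where $J$ is defined by $r_n^2\le\epsilon_J<2r_n^2$. Since $1/n\le r_n^2\le s_n<1$, such a $J$ exists and $J\le\log_2n$.

Every $\epsilon_k$ lies in $[n^{-1/p},s_n]$. At the ends of this interval, the monotone function $\epsilon\mapsto n^{-1/2}\epsilon^{1-p/2}$ equals $n^{-1/p}$ and $s_n^2$. Hence
$$h_0=s_n,\qquad h_k\le1,\qquad\epsilon_kh_k\le r_n^2. \tag{5}$$

**Union bound.** Let $N_k$ be a minimal $\epsilon_k$-net of $\mathcal F_n$, let $N_{-1}=N_0$, and put
$$\Lambda=2C_{\rm ent}\log^q(en)+\log(2n/\delta)\ge1 .$$
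Bernstein's inequality with (4) and $x=\Lambda\epsilon_k^{-p}=\Lambda nh_k^2$ gives
$$|G(f)-G(g)|\le6B\Lambda\big(h_k\|f-g\|_P+h_k^2\|f-g\|_\infty\big) \tag{6}$$
simultaneously for all $0\le k\le J$ and all $(f,g)\in N_k\times N_{k-1}$. By Assumption 2, the failure probability is at most
$$\sum_{k=0}^J2|N_k||N_{k-1}|\,e^{-\Lambda\epsilon_k^{-p}}\le(J+1)\frac\delta n\le\delta .$$

**Telescoping.** For $v\in\mathcal F_n$, choose $v_k\in N_k$ with $\|v-v_k\|_\infty\le\epsilon_k$. For $k\ge1$ we have $\|v_k-v_{k-1}\|_\infty\le3\epsilon_k$, so (5) and (6) give $|G(v_k)-G(v_{k-1})|\le36B\Lambda r_n^2$. By (4), $|G(v)-G(v_J)|\le8B\epsilon_J\le16Br_n^2$. Summing,
$$|G(v)-G(v_0)|\le36B\Lambda(J+1)\,r_n^2 .$$

Apply this to $u$ and to $w$. Then apply (6) with $k=0$ to $(u_0,w_0)$, using $\|u_0-w_0\|_P\le\|u-w\|_P+2s_n$ and $\|u_0-w_0\|_\infty\le2B$. Since $s_n\le r_n$,
$$|G(u)-G(w)|\le6B\Lambda\,r_n\|u-w\|_P+12B\Lambda(6J+7+B)\,r_n^2 .$$
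Both $\Lambda$ and $6J+7+B$ are at most a constant times $\log^q(n/\delta)$. $\square$

### A.2 STEP 2: COMPLETE THE SQUARE

Because $Y-v^\dagger(T,X_T)$ has conditional mean zero given $(T,X_T)$, expanding the square gives $\mathcal R(v)=\mathcal R(v^\dagger)+\|v-v^\dagger\|_P^2$.

Work on the event of Lemma 1. Take any $w\in\mathcal F_n$, and put $a=\|\hat v-v^\dagger\|_P$ and $b=\|w-v^\dagger\|_P$. Then
$$a^2-b^2=\mathcal R(\hat v)-\mathcal R(w)\le\eta+G(\hat v)-G(w)\le\eta+\rho(a+b)+\rho^2 .$$
Thus $(a-\rho/2)^2\le(b+\rho/2)^2+\rho^2+\eta$, and so $a\le b+2\rho+\eta^{1/2}$. Taking the infimum over $w$ proves Theorem 1. $\square$

## B PROOFS OF THEOREM 2 AND COROLLARY 1

*Proof of Theorem 2.* Fix $z\in\mathcal M$ and put $x_t=\Phi_t^v(z)$, $y_t=\Phi_t^w(z)$ and $D(t)=d_{\mathcal M}(x_t,y_t)$. All three are Lipschitz in $t$. So for almost every $t\in(0,1)$ they are differentiable and both ODEs hold. We claim that at each such $t$,
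$$D'(t)\le L\,D(t)+|v(t,x_t)-w(t,x_t)|. \tag{7}$$

If $D(t)=0$, then $t$ is a minimum of $D$, so $D'(t)=0$. Otherwise, let $\gamma:[0,\ell]\to\mathcal M$ be any unit-speed minimizing geodesic from $x_t$ to $y_t$, and let $m$ be its midpoint.

An interior point of a minimizing geodesic is not a cut point of either endpoint, and being a cut point is a symmetric relation (do Carmo, 1992, Chapter 13). Hence $d_{\mathcal M}(m,\cdot)$ is smooth near $x_t$ and $y_t$, with gradients $-\gamma'(0)$ and $\gamma'(\ell)$ at those points. The function
$$s\mapsto d_{\mathcal M}(x_s,m)+d_{\mathcal M}(m,y_s)-D(s)$$
is nonnegative and vanishes at $s=t$, so its derivative there is zero. That is,
$$D'(t)=\langle w(t,y_t),\gamma'(\ell)\rangle-\langle v(t,x_t),\gamma'(0)\rangle .$$
Adding and subtracting $\langle w(t,x_t),\gamma'(0)\rangle$ and using (2) proves (7).

Since $D(0)=0$, multiplying (7) by $e^{-Lt}$ and integrating gives
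$$D(1)\le e^L\int_0^1|v(t,x_t)-w(t,x_t)|\,dt .$$
Square, apply Cauchy–Schwarz, and average over $z\sim\mu_0$. The theorem follows because $(x_1,y_1)$ couples $\mu_1^v$ with $\mu_1^w$, and $x_t\sim\mu_t^v$. $\square$

*Proof of Corollary 1.* By the triangle inequality,
$$W_2(\hat\mu_n,\mu^*)\le W_2(\hat\mu_n,\mu_1^{\hat v})+W_2(\mu_1^{\hat v},\mu_1^\dagger)+W_2(\mu_1^\dagger,\mu^*).$$
Assumption 4 bounds the first term by $\mathcal E_{\rm disc}(K)$. Theorem 2 with $(v,w)=(v^\dagger,\hat v)$, together with Assumption 5, bounds the second by $e^L\|\hat v-v^\dagger\|_P$. Theorem 1 then gives the high-probability bound.

For the last assertion, let $N_0$ be the given net. Inequality (6) with $k=0$ is already the conclusion of Lemma 1 for $N_0$, with $s_n$ in place of $r_n$. Apply Appendix A.2 to $N_0$ and use $\mathcal E_{\rm approx}(N_0)\le\mathcal E_{\rm approx}(\mathcal F_n)+s_n$. $\square$
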